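# Risk-Averse k-Clique Densest Subgraphs over Uncertain Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In an uncertain graph with independent edges, the vertex set of largest *expected* $k$-clique density can be found in polynomial time for every fixed $k$. That set may contain no clique at all in most possible worlds. Tsourakakis, Sekar, Lam and Yang asked for risk-averse algorithms for this problem. We study their question in the following form:

> Which vertex set has the largest $k$-clique density that is attained with probability at least $1-\delta$?

Edges, triangles and larger cliques turn out to behave differently. Our algorithms may raise the risk from $\delta$ to $(1+\epsilon)\delta$. For edges we give a deterministic $O(\epsilon^{-1}\log(2/\delta))$-approximation. Under the Small Set Expansion Hypothesis (SSEH), its dependence on $\epsilon$ is optimal at $\delta=1/2$. For triangles and fixed $\delta,\epsilon$, we give a randomized $O(\alpha(n))$-approximation, where $\alpha$ is the inverse Ackermann function. Under SSEH every constant factor is hard. For each fixed $k\ge4$, every constant factor is NP-hard, and the factor $2^{\log^{1-\tau}n}$ is quasi-NP-hard for every $\tau>0$. The lower bounds for $k\ge3$ hold even when the optimum must succeed with probability 99% and the algorithm only with probability 1%.

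## 1 Introduction

Dense subgraph discovery is a basic operation in graph mining. A standard version asks for a vertex set that maximizes the number of induced $k$-cliques per vertex. It is solvable in polynomial time for every fixed $k$ [8, 22]. When edges are known only through probabilities, one can weight each clique by its probability and run the same algorithm. This maximizes the expected density.

The expectation can be a poor guide. Take an edge of probability $1/2$ whose endpoints have 98 certain common neighbors. These 100 vertices have expected triangle density $0.49$, but half of the time they contain no triangle. A single certain triangle has density $1/3$ in every world. The first set is risky because all its triangles depend on one edge.

Tsourakakis, Sekar, Lam and Yang [24] showed that for matchings, risk aversion is compatible with efficient algorithms and provable guarantees. They closed by asking for the same in other mining tasks, and named the $k$-clique densest subgraph problem among them. Their method uses the fact that the rewards of distinct edges are independent. The rewards of overlapping cliques are not. This leads to our central question:

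> For which $k$ can we efficiently find a set whose $k$-clique density is both near-optimal and reliable?

We measure risk by the probability $\delta$ that the density falls short of the promised value. Our contributions are as follows.

**Approximation algorithms.** Both algorithms return a set with risk at most $(1+\epsilon)\delta$ and are compared with the best set of risk $\delta$. For $k=2$ the approximation ratio is $O(\epsilon^{-1}\log(2/\delta))$, and the algorithm is deterministic (Theorem 1). For $k=3$ the ratio is $O(\alpha(n)\epsilon^{-2}\log^2(2/\delta))$, and the algorithm is randomized with running time polynomial in the input size, $1/\epsilon$ and $1/\delta$ (Theorem 2). Both allow arbitrary nonnegative clique rewards.

**Hardness.** Under SSEH, the factor $1/\epsilon$ for edges is necessary at $\delta=1/2$ (Theorem 3). Under the same hypothesis, the factor $\alpha(n)$ for triangles cannot be replaced by a constant (Theorem 4). For fixed $k\ge4$, every constant factor is NP-hard and almost polynomial factors are quasi-NP-hard (Theorem 5). Theorems 4 and 5 allow the risk to be relaxed to any constant below one. All three lower bounds use unit rewards.

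**Where the three cases come from.** Once an uncertain edge is fixed, a $k$-clique through it has $k-2$ further vertices. With none, rewards are independent. With two, choosing them can encode label cover. With one, choosing it is a covering problem, but it must be solved at many scales at once. The interaction of these scales produces the Ackermann function.

## 2 Related Work

**Dense subgraphs under uncertainty.** Zou [25] maximizes expected edge density. The closest work to ours is by Tsourakakis, Chen, Kakimura and Pachocki [23]. They treat $k=2$, measure risk by the average variance of the induced edges, and reduce the problem to densest subgraph with negative weights. Miyauchi and Takeda [17] study weights known up to intervals. Saha et al. [20] look for the set most likely to be densest. See [13] for a survey. We know of no earlier approximation guarantee or inapproximability result for the quantiles of clique density.

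**Size constraints and multiple graphs.** Our algorithm for edges follows the approach used for densest subgraphs with a lower bound on size [2, 11]. Manurangsi [15] used SSEH to prove hardness for that problem. Charikar, Naamad and Yu [5] prove label cover hardness for finding one set that is dense in each of several arbitrary graphs. Our worlds must instead come from independent edges. The decoding step in Theorem 5 is the standard one for MinRep [12].

**Risk-averse optimization.** Sums of independent rewards have been studied extensively, for example in [14, 24]. We use truncated expectations as in stochastic knapsack [6]. Our rounding combines Charikar's level sets [4] with independent sampling.

**Inverse Ackermann bounds.** The system of partitions in Lemma 3 is of the kind introduced by Tarjan for union-find [21] and used by Alon and Schieber for interval queries [1].

## 3 Model and Proposed Method

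**Uncertain graphs.** There are $n$ vertices. Each pair $e$ is present independently with rational probability $p_e\in[0,1]$. For a set $F$ of pairs, let $p_F=\prod_{e\in F}p_e$. A set $K$ of $k$ vertices is *present* if the set $E(K)$ of all its pairs is present, and we write $p_K=p_{E(K)}$. Each $K$ has a rational reward $w_K\ge0$. The reward of a vertex set $S$ is

$$Z(S)=\sum_{K\subseteq S,\ |K|=k}w_K\,\mathbf 1[K\text{ is present}].$$

With unit rewards, $Z(S)$ counts the $k$-cliques in $S$.

**Problem definition.** For $\delta\in(0,1)$ and nonempty $S$, let

$$Q_\delta(S)=\max\{t:\Pr[Z(S)<t]\le\delta\},\qquad \rho_\delta(S)=\frac{Q_\delta(S)}{|S|},\qquad \mathrm{OPT}_\delta=\max_S\rho_\delta(S).$$

Thus $\rho_\delta(S)$ is the value-at-risk of the density. In this section $k\in\{2,3\}$, the numbers $\delta,\epsilon\in(0,1)$ are rational, and $(1+\epsilon)\delta<1$. Put $\lambda=\lceil\ln(4/\delta)\rceil$. We may assume $\mathrm{OPT}_\delta>0$, and we fix an optimal set $S^*$.

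**Guessing the scale.** A positive quantile $Q$ of any $Z(S)$ is a sum of at most $n^3$ rewards. Hence the set

$$\Theta=\{2^jw_K:\ w_K>0,\ 0\le j\le 3\log_2 n\}$$

contains a number in $[Q/2,Q]$. Both algorithms try every pair $(s,t)\in\{1,\dots,n\}\times\Theta$ and divide the rewards by $t$. A guess is *correct* if $s=|S^*|$ and $Q_\delta(S^*)/2\le t\le Q_\delta(S^*)$. For a correct guess, after scaling,

$$\Pr[Z(S^*)<1]\le\delta,\qquad \mathrm{OPT}_\delta\le 2/s.\tag{1}$$

**Probabilistic tools.** We use three standard facts.

- *Harris's inequality* [9]. Under a product measure, an increasing event and a decreasing event are nonpositively correlated.
- *The DKW inequality* [16]. The empirical distribution function of $N$ independent samples is uniformly within $\eta$ of the true one, except with probability at most $2e^{-2N\eta^2}$.
- *Janson's inequality* [10]. Let $I_a$ indicate that a given set of independent bits are all one, and let $Y=\sum_a c_aI_a$ with rational $c_a\ge0$. Write $a\sim b$ if the two sets intersect, including $a=b$. Then

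$$\Pr[Y\le \mathbb EY/2]\le\exp\Big(-\frac{(\mathbb EY)^2}{8\Delta}\Big),\qquad \Delta=\sum_{a\sim b}c_ac_b\,\mathbb E[I_aI_b].\tag{2}$$

The sum is over ordered pairs. The weighted form follows from the unweighted one by repeating sets and scaling.

**Approximation for edges.** Here one minimum cut per guess suffices.

**Theorem 1.** *For $k=2$, a deterministic polynomial-time algorithm finds a set $S$ with*

$$\rho_{(1+\epsilon)\delta}(S)\ge\frac{\epsilon}{512\lambda}\,\mathrm{OPT}_\delta .$$

*Proof.* For each guess, let $a(T)=\sum_{e\subseteq T}p_e\min(w_e,1)$ and $\phi=\epsilon/(4s)$. Find a set $T$ maximizing $a(T)-\phi|T|$ by a minimum cut [8]. Consider a correct guess. Comparing $T$ with $\emptyset$ and with $T\cup S^*$ gives

$$a(T)\ge\phi|T|,\qquad a(T\cup S^*)-a(T)\le\epsilon/4.$$

Let $X$ be the sum of $\min(w_e,1)$ over the present edges that lie in $S^*$ but not in $T$. Then $\Pr[X\ge1/2]\le\epsilon/2$, and $X$ is independent of $Z(T)$. If both $X$ and $Z(T)$ are below $1/2$, then $Z(S^*)<1$. By (1),

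$$\Pr[Z(T)<1/2]\le\frac{\delta}{1-\epsilon/2}\le(1+\epsilon)\delta.$$

So $T$ is nonempty and $Q_{(1+\epsilon)\delta}(T)\ge1/2$. If $a(T)\ge8\lambda$, then (2) applied to the truncated rewards also gives $Q_\delta(T)\ge a(T)/2$. In either case $Q_{(1+\epsilon)\delta}(T)\ge a(T)/(16\lambda)$. Therefore

$$\rho_{(1+\epsilon)\delta}(T)\ge\frac{\phi}{16\lambda}\ge\frac{\epsilon}{128\lambda}\mathrm{OPT}_\delta.$$

It remains to choose among the guesses, which we do in the original units. For $\theta\in\Theta$, truncate the rewards at $\theta$ and round them down to multiples of $\theta/(2n^2)$. The distribution of the rounded reward $\tilde Z(T)$ can be computed exactly by convolution. We have $\tilde Z\le Z$, and $Z\ge\theta$ implies $\tilde Z\ge\theta/2$. So the largest $\theta$ with $\Pr[\tilde Z(T)<\theta/2]\le(1+\epsilon)\delta$, or zero if there is none, is within a factor 2 of $Q_{(1+\epsilon)\delta}(T)$. Choosing by this estimate loses at most a factor 4. ∎

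**Algorithm for triangles.** Define strictly increasing functions on the nonnegative integers by

$$A_0(x)=x,\qquad A_{r+1}(0)=0,\qquad A_{r+1}(x+1)=A_r\big(A_{r+1}(x)+2\big).$$

Let $\alpha=\alpha(n)=\min\{r:A_r(1)>n\}$. This is a version of the inverse Ackermann function. For example, $A_4(1)=65532$, and $A_5(1)$ exceeds a tower of 60,000 twos. Set

$$\mu=\frac\epsilon8,\quad \xi=\frac{\mu}{32n^3},\quad \eta=\frac{\delta\xi}2,\quad \delta'=\Big(1+\frac\epsilon2\Big)\delta,\quad J=\Big\lceil\frac{16\lambda}\mu\Big\rceil,\quad i_0=\Big\lceil\log_2\frac{2^{11}(\alpha+1)\lambda}{\mu}\Big\rceil.$$

The algorithm first draws $O(n/\eta^2)$ possible worlds. Write $\hat P$ for their empirical distribution. By DKW and a union bound, with probability at least $9/10$,

$$\big|\hat P[Z(S)<\theta,\ F\text{ present}]-\Pr[Z(S)<\theta,\ F\text{ present}]\big|\le\eta\tag{3}$$

for all $S$, all $\theta$, and all $F$ that are empty, a single pair, or the three pairs of a triple. We assume (3) from now on. The empirical quantile $\hat Q(S)=\max\{t:\hat P[Z(S)<t]\le\delta'\}$ then satisfies

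$$Q_\delta(S)\le\hat Q(S)\le Q_{(1+\epsilon)\delta}(S).\tag{4}$$

The algorithm grows a set $T$. Let $D$ be the event $Z(T)<1/2$, and let $\Omega_D$ be the sampled worlds in $D$. The following program looks for $s$ vertices that help in those worlds. It has a variable $y_v\in[0,1]$ for each vertex. It also has a variable $f_{\omega,K}\ge0$ for each $\omega\in\Omega_D$ and each triangle $K\not\subseteq T$ present in $\omega$. All other $f_{\omega,K}$ are zero.

$$
\begin{aligned}
\text{maximize}\quad&\sum_K m_K,\quad\text{where } m_K=\frac1{|\Omega_D|}\sum_{\omega\in\Omega_D}f_{\omega,K}\\
\text{subject to}\quad&\textstyle\sum_v y_v\le s,\\
&f_{\omega,K}\le w_Ky_v&&\text{for all }\omega,\ K,\ v\in K,\\
&\textstyle\sum_{K\ni v}f_{\omega,K}\le y_v&&\text{for all }\omega,\ v,\\
&\textstyle\sum_Kf_{\omega,K}\le1&&\text{for all }\omega.
\end{aligned}\tag{LP}
$$

We call $m_K$ the *mass* of $K$. Vertices with $y_v=0$ are ignored. The *level* $\ell(v)$ of any other vertex is the integer with $2^{-\ell(v)-1}<y_v\le2^{-\ell(v)}$. Thus $\sum_v2^{-\ell(v)}\le2s$. Let $S(i,j)$ be the random set that contains each vertex of level at most $j$ independently with probability $\min(1,2^{i-\ell(v)})$.

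> **Algorithm 1.**
>
> 1. Draw the sample of possible worlds.
> 2. For each guess $(s,t)$, perform four independent runs of the following.
>    - Set $T=\emptyset$.
>    - While $\hat P[D]>\delta'$, and for at most $J$ rounds: solve (LP), record a sample of $S(i,j)$ for all $i_0\le i\le j\le i_0+n$, and add a sample of $S(i_0,\infty)$ to $T$.
>    - Record $T$.
> 3. Return the nonempty recorded set maximizing $\hat Q(S)/|S|$, in the original units.

**Theorem 2.** *For $k=3$, Algorithm 1 runs in time polynomial in the input size, $1/\epsilon$ and $1/\delta$. With probability at least $2/3$ it returns a set $S$ with*

$$\rho_{(1+\epsilon)\delta}(S)\ge\Omega\Big(\frac{\epsilon^2}{\alpha(n)\,\lambda^2}\Big)\,\mathrm{OPT}_\delta .$$

We show that each round either makes $T$ more reliable or, with constant probability, records a set that is good on its own. Lemmas 1, 2 and 4 concern one round for a correct guess.

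**Lemma 1.** *The value of (LP) is at least $\mu$.*

*Proof.* By (1) and (3), $\hat P[Z(S^*)<1]\le(1+\epsilon/8)\delta$. Since $\hat P[D]>\delta'$, at least an $\epsilon/4$ fraction of the worlds in $\Omega_D$ have $Z(S^*)\ge1$. In each such world, the present triangles that lie in $S^*$ but not in $T$ have total reward above $1/2$. Give them values $f_{\omega,K}$ proportional to their rewards and summing to $1/2$. Let $y$ be the indicator of $S^*$. This solution is feasible and has value at least $\epsilon/8$. ∎

For a triangle $K$ of positive mass, let $b(K)$ be the median and $u(K)$ the maximum of its three levels. Fix a vertex $v_K\in K$ of level $u(K)$. Call $K$ *heavy* if $b(K)<i_0$, and *light* otherwise. A round is heavy if its heavy triangles have mass at least $\mu/2$. Otherwise the round is light, and its light triangles have mass at least $\mu/2$.

Define the potential

$$\Psi(T)=\mathbb E_{\hat P}\big[(1-Z(T))\,\mathbf 1_D\big],$$

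so that $\hat P[D]/2\le\Psi(T)\le\hat P[D]$.

**Lemma 2.** *A heavy round decreases $\Psi$ by at least $\mu\Psi/8$ in expectation.*

*Proof.* Let $P=S(i_0,\infty)$ and $\pi_v=\Pr[v\in P]\ge y_v$. A heavy triangle $K$ lies in $P$ exactly when $v_K\in P$. For $\omega\in\Omega_D$ put

$$Y_\omega=\sum_{K\text{ heavy}}\frac{f_{\omega,K}}{\pi_{v_K}}\mathbf 1[v_K\in P].$$

Each coefficient is at most $w_K$, so adding $P$ raises $Z(T)$ in $\omega$ by at least $Y_\omega$. The contribution of $\omega$ to the potential therefore falls by at least $\min(Y_\omega,1/2)$.

Group the terms of $Y_\omega$ by $v_K$. By the constraints of (LP), this writes $Y_\omega$ as a sum of independent variables in $[0,1]$, with total mean at most 1. Hence $\mathbb EY_\omega^2\le2\,\mathbb EY_\omega$. Since $\min(Y,1/2)\ge Y/2-Y^2/8$, we get

$$\mathbb E\min(Y_\omega,1/2)\ge\mathbb EY_\omega/4.$$

The average of $\mathbb EY_\omega$ over $\Omega_D$ is at least $\mu/2$. So the expected decrease is at least $\hat P[D]\mu/8$. ∎

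For light rounds we must cover all pairs $(b(K),u(K))$ while paying for each level only a few times.

**Lemma 3.** *For all integers $0\le b\le u\le n$, there are $0\le r\le\alpha$ and $x\ge0$ with*

$$x\le b\le A_r(x)\le u<A_r(x+1).$$

*Proof.* Let $x_r$ be the largest $x$ with $A_r(x)\le u$. Then $x_0=u$ and $x_\alpha=0$. Take the least $r$ with $x_r\le b$. If $r=0$, then $b=u=A_0(x_0)$. Otherwise,

$$A_{r-1}(x_{r-1})\le u<A_r(x_r+1)=A_{r-1}\big(A_r(x_r)+2\big).$$

Hence $b\le x_{r-1}-1\le A_r(x_r)$. ∎

**Lemma 4.** *With probability at least $1/2$, a light round records a set $S$ with*

$$\rho_\delta(S)\ge\frac{\mu}{256(\alpha+1)s}.$$

*Proof.* *Step 1: bounding masses by true probabilities.* The event $D$ is decreasing. For $F$ as in (3), Harris's inequality gives

$$\hat P[F\text{ present},D]\le p_F\Pr[D]+\eta\le p_F\hat P[D]+2\eta.$$

Thus $\hat P[F\text{ present}\mid D]\le p_F+\xi$.

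Discard the triangles with $p_K<\xi$. Their total mass is at most $2\xi n^3=\mu/16$. Discard also those with $u(K)>i_0+n$. There are fewer than $2^n$ of them, so their total mass is at most $2^{-i_0}\le\mu/16$. The remaining light triangles have mass at least $3\mu/8$, and we consider only these.

For each such $K$, each vertex $v$, and each $F$ as in (3) with $p_F\ge\xi$, the constraints of (LP) give

$$m_K\le2p_Kw_K2^{-u(K)},\qquad \sum_{K'\ni v,\ E(K')\supseteq F}m_{K'}\le2p_F2^{-\ell(v)}.\tag{5}$$

*Step 2: rounding one box.* For $h\le i\le j$, the *box* $(h,i,j)$ consists of the triangles with

$$h\le b(K)\le i\le u(K)\le j.$$

Let $m$ be its mass, and let $S=S(i,j)$. A triangle of the box lies in $S$ exactly when $v_K\in S$, which has probability $2^{i-u(K)}$. Let $I_K$ indicate that $K$ is present and $v_K\in S$. Define

$$c_K=\frac{m_K2^{u(K)}}{2p_K},\qquad Y=\sum_{K\text{ in the box}}c_KI_K.$$

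By (5), $Y\le Z(S)$. Over both the choice of $S$ and a fresh possible world, $\mathbb EY=2^{i-1}m$.

To apply (2), fix $K$ and sum $c_{K'}\Pr[I_{K'}=1\mid I_K=1]$ over $K'\sim K$. There are two cases.

- If $v_{K'}\ne v_K$, the triangles share exactly one pair $e$, and the term is $2^{i-1}m_{K'}/p_e$. The pair $e$ has an endpoint of level at least $h$. By (5), these terms sum to at most $2^{i-h}$ for each of the three choices of $e$.
- If $v_{K'}=v_K=v$, let $F=E(K)\cap E(K')$. The term is $2^{\ell(v)-1}m_{K'}/p_F$. By (5), these terms sum to at most 1 for each of the five choices of $F$.

So $\Delta\le8\cdot2^{i-h}\,\mathbb EY$, and

$$\Pr[Y\le2^{i-2}m]\le\exp(-2^hm/128).$$

Call the box *large* if $m\ge128\lambda2^{-h}$. For a large box this probability is at most $\delta/4$. By Markov's inequality, $Q_\delta(S)\ge2^{i-2}m$ with probability at least $3/4$ over $S$.

Put $\gamma_l=2^{-l}|\{v:\ell(v)\le l\}|$, so that $\sum_{l\ge0}\gamma_l\le4s$. The *cost* of the box is $C=\sum_{l=i}^j\gamma_l$. Since $\mathbb E|S|\le2^iC$, we have $|S|\le2^{i+2}C$ with probability at least $3/4$. A large box therefore gives $\rho_\delta(S)\ge m/(16C)$ with probability at least $1/2$.

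*Step 3: finding a good box.* For $0\le r\le\alpha$ and each $x$ with $A_r(x)\le n$, take the box

$$h=i_0+x,\qquad i=i_0+A_r(x),\qquad j=i_0+\min\{n,\ A_r(x+1)-1\}.$$

By Lemma 3, these boxes cover all remaining triangles. For fixed $r$ their ranges $[i,j]$ are disjoint, so their total cost is at most $4(\alpha+1)s$. The boxes that are not large have total mass at most

$$(\alpha+1)\sum_{x\ge0}128\lambda2^{-i_0-x}\le\mu/8.$$

The large boxes thus have total mass at least $\mu/4$. One of them has $m/C\ge\mu/(16(\alpha+1)s)$, and Step 2 applies to it. ∎

*Proof of Theorem 2.* Consider one run for a correct guess. Initially $\Psi=1$. If all $J$ rounds are executed, all are heavy, and $\hat P[D]>\delta'$ still holds, then the final potential exceeds $\delta/2$. By Lemma 2 and Markov's inequality, this has probability at most

$$\frac2\delta(1-\mu/8)^J\le\frac18.$$

Each round adds at most $2^{i_0+1}s$ vertices in expectation. So the final set has $|T|\le J2^{i_0+4}s$, except with probability $1/8$.

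Hence, with probability at least $3/4$, either some round is light or the final set satisfies

$$\frac{\hat Q(T)}{|T|}\ge\frac1{J2^{i_0+5}s}=\Omega\Big(\frac{\epsilon^2}{\alpha\lambda^2s}\Big).$$

Apply Lemma 4 to the first light round, if there is one, and use (4). It follows that the run records a set with this lower bound on $\hat Q(S)/|S|$, up to a constant, with probability at least $3/8$. Over four runs, the total failure probability is at most $1/10+(5/8)^4<1/3$. The guarantee now follows from (1) and (4).

The number of guesses, the number of rounds and the size of (LP) are all polynomial in $n$, $1/\epsilon$ and $1/\delta$. ∎

## 4 Hardness Results

All rewards in this section equal one. The *mass* of a set of uncertain edges now means the sum of their probabilities. Some edge of a set of mass $x$ is present with probability between $1-e^{-x}$ and $x$.

**The Small Set Expansion Hypothesis** [18]. For every $\eta>0$ there is a rational $\beta>0$ for which the following problem is NP-hard. Given a $d$-regular graph $H$, with $\kappa=\beta|V(H)|$ an integer, distinguish between:

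- **Yes:** some set of $\kappa$ vertices spans at least $(1-\eta)d\kappa/2$ edges.
- **No:** every set of $\kappa$ vertices spans at most $\eta d\kappa/2$ edges.

We may assume $\kappa\ge2$. If $|X|\ge\kappa$, a random $\kappa$-subset of $X$ keeps each edge of $X$ with probability at least $\kappa^2/(2|X|^2)$. So in the No case, the number of edges spanned by any set $X$ satisfies

$$e(X)\le\eta d\kappa\,\max\{1,|X|^2/\kappa^2\}.\tag{6}$$

**Edges.** We first show that the loss of $1/\epsilon$ in Theorem 1 is needed.

**Theorem 3.** *Assume SSEH. For $k=2$ and every fixed rational $\epsilon\in(0,1/40)$, it is NP-hard, given $\rho>0$, to distinguish $\mathrm{OPT}_{1/2}\ge\rho$ from $\mathrm{OPT}_{(1+\epsilon)/2}\le40\epsilon\rho$.*

*Proof.* Take $\eta=\epsilon^2/16$ and $\rho=1/(2\kappa)$. Give each edge of $H$ probability $8\epsilon/(d\kappa)$. Add one disjoint edge that is absent with probability $(1+2\epsilon)/2$.

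In the Yes case, the promised set spans mass at least $2\epsilon$. Together with the extra edge it has at most $2\kappa$ vertices. Its reward is zero with probability at most $(1+2\epsilon)e^{-2\epsilon}/2\le1/2$.

In the No case, first let $|S|\le\kappa/\epsilon$. By (6), $S$ spans mass at most $\epsilon/2$ in $H$. Therefore

$$\Pr[Z(S)=0]\ge\frac{(1+2\epsilon)(1-\epsilon/2)}2>\frac{1+\epsilon}2,$$

and $Q_{(1+\epsilon)/2}(S)=0$. If $|S|>\kappa/\epsilon$, then $\mathbb EZ(S)\le1+4\epsilon|S|/\kappa\le5\epsilon|S|/\kappa$. Markov's inequality gives $Q_{(1+\epsilon)/2}(S)\le4\,\mathbb EZ(S)\le40\epsilon\rho|S|$. ∎

**A gap problem.** For $\delta\in(0,1/2)$ and $g\ge1$, the problem $\mathrm{Gap}_k(\delta,g)$ takes an uncertain graph and a number $\rho>0$. It asks to distinguish

$$\mathrm{OPT}_\delta\ge\rho\qquad\text{from}\qquad \mathrm{OPT}_{1-\delta}<\rho/g.$$

Suppose an algorithm finds $S$ with $\rho_{\delta_2}(S)\ge\mathrm{OPT}_{\delta_1}/g$, for any constants $\delta_1,\delta_2\in(0,1)$. Take $\delta<\min(\delta_1,1-\delta_2)$. Estimating $\Pr[Z(S)\ge\rho|S|/g]$ by sampling then solves $\mathrm{Gap}_k(\delta,g)$. So hardness of the gap problem applies to every constant relaxation of the risk.

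**Triangles.** We arrange constantly many expansion instances in a tree. Each is chosen to be hard at a scale larger than all the vertex pools that precede it.

**Theorem 4.** *Assume SSEH. For all constants $\delta\in(0,1/2)$ and $g\ge1$, $\mathrm{Gap}_3(\delta,g)$ is NP-hard under randomized reductions.*

*Proof.* Let $\Lambda=\lceil8\ln(1/\delta)\rceil$, and fix an integer $r>26g\Lambda/\delta$.

*The tree.* We build a rooted tree, with all leaves at depth $r$, in depth-first preorder. Each node $x$ has a share $a_x$. The root has share 1, and each internal node divides its share equally among its children. The internal nodes thus have total share $r$, and the leaves have total share 1.

On reaching an internal node $x$, set

$$M_x=r\sum_{\text{leaves }z\text{ before }x}N_z,\qquad W_x=\max\{1,M_x/a_x\},\qquad \eta_x=\frac1{6rW_x^2}.$$

Let $\beta_x$ be the constant that SSEH provides for $\eta_x$, and give $x$ exactly $\lceil r/\beta_x\rceil$ children. On reaching a leaf $z$, set

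$$N_z=\frac{r\,a_z}{\prod_{x\text{ above }z}\beta_x}.$$

Each quantity depends only on earlier ones. The tree is finite and does not depend on the input.

*The graph.* Given a SAT formula, compute for each internal node $x$ an equivalent expansion instance $H_x$. It has parameters $\eta_x,\beta_x$, degree $d_x$ and target size $\kappa_x$. Let $s\ge\Lambda$ be a constant multiple of $\prod_x|V(H_x)|$, chosen so that all counts below are integers. Put

$$q=\frac{\Lambda}{rs},\qquad c_x=\frac{a_xs}{\kappa_x},\qquad \rho=\frac1{12s}.$$

Node $x$ gets two vertex classes $B_x$ and $C_x$. Each contains $c_x$ copies of every vertex of $H_x$. Join $b\in B_x$ to $c\in C_x$ with probability $q/(d_xc_x)$ whenever their originals are adjacent. The uncertain edges at each $b$ then have mass $q$.

Split $B_x$ into parts $B_{x,x'}$, one for each child $x'$, dividing the copies of each vertex equally. Then

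$$|B_{x,x'}|=a_{x'}s/\beta_x\le s/r.\tag{7}$$

For each leaf $z$, draw $N_zs/r$ independent *tuples*. A tuple consists of one uniformly random vertex from $B_{x,x'}$ for each of the $r$ tree edges $(x,x')$ on the path to $z$, chosen independently. For every tuple create $r$ new vertices. Join each of them, with probability one, to the members of the tuple and to all vertices of all classes $C_x$. These $N_zs$ new vertices form the *pool* of $z$.

The graph has polynomial size. Every triangle consists of a pool vertex $u$, a member $b$ of its tuple, and an uncertain edge at $b$. A fixed pair $(u,b)$ lies in $q$ triangles in expectation.

*Completeness.* Suppose the formula is satisfiable. Call all copies of the promised vertices of the $H_x$ *planted*. There are $\sum_x2a_xs=2rs$ planted vertices. The uncertain edges among them have mass at least $\sum_x(1-\eta_x)qa_xs\ge\Lambda/2$.

Call a tuple *good* if all its members are planted. Leaf $z$ has $a_zs$ good tuples in expectation, so the expected total is $s$.

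The part $B_{x,x'}$ has $a_{x'}s$ planted vertices, and the leaves in the subtree of $x'$ have total share $a_{x'}$. So each planted vertex of this part lies in one good tuple in expectation. The tuples are independent, so it lies in none with probability at most $1/e$.

By Markov's inequality, both of the following hold with probability at least $1-\frac1{10}-\frac4{3e}>\frac25$:

- There are at most $10s$ good tuples.
- The planted edges whose $B$-endpoint lies in a good tuple have mass at least $\Lambda/8$.

Let $S$ consist of the planted vertices and the pool vertices of good tuples. Then $|S|\le12rs$, and $Z(S)\ge r$ except with probability $e^{-\Lambda/8}\le\delta$. Hence $\mathrm{OPT}_\delta\ge\rho$.

*Soundness.* Suppose the formula is unsatisfiable. Fix any choice of tuples and any nonempty $S$, and write $|S|=Ms$.

We claim that if $M\le M_x$, then $S$ spans mass at most $\Lambda a_x/r^2$ between $B_x$ and $C_x$. Let $\varphi(v)$ and $\psi(v)$ be the fractions of the copies of $v$ that $S$ takes in $B_x$ and $C_x$. Let $X\subseteq V(H_x)$ contain each $v$ independently with probability $\max(\varphi(v),\psi(v))$. Then

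$$\mathbb E|X|\le Ms/c_x\le W_x\kappa_x,\qquad \mathbb E|X|^2\le2W_x^2\kappa_x^2.$$

By (6), $\mathbb E\,e(X)\le3W_x^2\eta_xd_x\kappa_x$. Summing over ordered adjacent pairs, the mass in question is

$$\frac{qc_x}{d_x}\sum_{(v,v')}\varphi(v)\psi(v')\le\frac{2qc_x}{d_x}\,\mathbb E\,e(X)\le6W_x^2\eta_x\,qa_xs=\frac{\Lambda a_x}{r^2}.$$

This proves the claim.

Let $x^\circ$ be the last internal node in preorder with $M_{x^\circ}<M$. It exists because the root has $M_x=0$. Consider a triangle in $S$ whose pool vertex belongs to leaf $z$ and whose $B$-vertex lies in $B_{x,x'}$. Put it in the first class below that applies.

1. *The node $x$ comes after $x^\circ$.* By the claim, the uncertain edges of these triangles have total mass at most $\Lambda/r$.
2. *The tree edge $(x,x')$ lies on the path from the root to $x^\circ$.* By (7), the uncertain edges of these triangles have total mass at most $r\cdot(s/r)\cdot q=\Lambda/r$.
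3. *The leaf $z$ comes before $x^\circ$.* The pools of these leaves contain $M_{x^\circ}s/r<Ms/r$ vertices. The expected number of such triangles is at most $(Ms/r)\,rq=M\Lambda/r$.
4. *All remaining triangles.* Here $x$ is not after $x^\circ$, and $z$ is after $x^\circ$. Subtrees are intervals in preorder, so $x^\circ$ lies in the subtree of $x$. It does not lie in the subtree of $x'$, since class 2 does not apply. Thus $x$ is the lowest common ancestor of $z$ and $x^\circ$. Each pool vertex therefore contributes through only one member of its tuple. The expected number of such triangles is at most $Msq=M\Lambda/r$.

Except with probability $2\Lambda/r$, no triangle of the first two classes is present. The target reward is $\rho|S|/g=M/(12g)$. Markov's inequality for the last two classes gives

$$\Pr\big[Z(S)\ge\rho|S|/g\big]\le\frac{2\Lambda}r+\frac{24g\Lambda}r<\delta.$$

Hence $\mathrm{OPT}_{1-\delta}<\rho/g$.

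Unsatisfiable formulas always give No instances, and satisfiable formulas give Yes instances with probability above $2/5$. ∎

**Larger cliques.** With two free vertices in each clique, a constant number of label cover instances at separated scales is enough.

**Theorem 5.** *Fix $k\ge4$ and $\delta\in(0,1/2)$. Then $\mathrm{Gap}_k(\delta,g)$ is NP-hard for every constant $g$. For every $\tau>0$, it is NP-hard under quasi-polynomial-time reductions for $g=2^{\log^{1-\tau}n}$.*

*Proof.* A label cover instance is a bipartite graph with a set of allowed label pairs on each edge. Its value is the largest fraction of edges that one labeling satisfies. We use the PCP theorem with parallel repetition [3, 7, 19]: there are constants $c,\gamma>0$ such that, for every integer $q\ge1$, a formula of size $N$ can be mapped in time $N^{O(q)}$ to a biregular instance with the following properties.

- Each edge has at most $2^{cq}$ label pairs.
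- The value is 1 if the formula is satisfiable, and at most $2^{-\gamma q}$ otherwise.

Let $\Lambda=\lceil\ln(1/\delta)\rceil$, fix an integer $r>4\Lambda/\delta$, and put $g=2^q$. Build $r$ instances with parameters $q_i=D^iq$, for $1\le i\le r$. Write

$$L_i=2^{\gamma q_i/3},\qquad \Sigma_i=2^{cq_i}.$$

For a sufficiently large integer $D$, independent of $q$,

$$L_1\ge r,\qquad L_{i+1}/r\ge5r^2g\,\Sigma_i.\tag{8}$$

We make both sides of every instance have the same size $m\ge\max(k,\Lambda)$, with $m=N^{O(q)}$. To do so, replace the vertices of each side by equally many copies, and replace each edge by all pairs of copies. This preserves biregularity. It also preserves the value, as one sees by choosing a random copy of each vertex.

*The graph.* For instance $i$, with edge set $E_i$, keep its vertices and add a *label vertex* $(v,\sigma)$ for each vertex $v$ and label $\sigma$. Give each $vw\in E_i$ probability $\Lambda/(r|E_i|)$. Add the following certain edges:

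- between $v$ and each of its label vertices;
- between $v$ and each label vertex of a neighbor of $v$;
- between $(v,\sigma)$ and $(w,\sigma')$, whenever $vw\in E_i$ allows this pair.

This graph is 4-partite. Its 4-cliques are exactly the sets $\{v,w,(v,\sigma),(w,\sigma')\}$ with $vw$ present and $(\sigma,\sigma')$ allowed.

Take the disjoint union over $i$, and add $k-4$ vertices joined with probability one to all other vertices. Each $k$-clique consists of these extra vertices and one of the 4-cliques above. Put $\rho=1/(5mr)$.

*Completeness.* Take the original vertices, the label vertices of satisfying labelings, and the extra vertices. This set has at most $5mr$ vertices. It contains a $k$-clique whenever some uncertain edge is present, which fails with probability at most $e^{-\Lambda}\le\delta$. Hence $\mathrm{OPT}_\delta\ge\rho$.

*Soundness.* Let $|S|=Mm>0$. Call an edge of $E_i$ *covered* if $S$ contains an allowed pair of its label vertices.

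At most $Mm/L_i$ vertices have more than $L_i$ label vertices in $S$. They touch at most an $M/L_i$ fraction of $E_i$. Give each other vertex a uniformly random label among those in $S$, if it has any. Every covered edge between such vertices is satisfied with probability at least $L_i^{-2}$. The value is at most $L_i^{-3}$, so these covered edges form at most a $1/L_i$ fraction. In all, at most an $(M+1)/L_i$ fraction of $E_i$ is covered.

Divide the instances into three groups.

1. Those with $M\le L_i/r$. Each has at most a $2/r$ fraction of its edges covered. Together they contribute a clique with probability at most $2\Lambda/r$.
2. Those of the rest with $M\ge5r^2g\Sigma_i$. Each contributes at most $\Lambda\Sigma_i/r$ cliques in expectation, so their expected total is at most $\Lambda M/(5r^2g)$. They reach the target $\rho|S|/g=M/(5rg)$ with probability at most $\Lambda/r$.
3. The remaining instances. By (8) there is at most one, and it contributes a clique with probability at most $\Lambda/r$.

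Thus $\Pr[Z(S)\ge\rho|S|/g]\le4\Lambda/r<\delta$, and $\mathrm{OPT}_{1-\delta}<\rho/g$.

The graph has $n=N^{O(q)}$ vertices. Constant $q$ gives the first claim. For the second, take $q=\lceil\log^aN\rceil$ with a sufficiently large constant $a$, so that $q\ge\log^{1-\tau}n$ for all large $N$. ∎

## 5 Conclusion

Maximizing expected clique density is easy for every fixed $k$, but maximizing a reliable density is not. With a fixed risk level and a fixed relative slack in the risk, edges admit a constant approximation. Triangles admit an $O(\alpha(n))$-approximation, and under SSEH no constant is possible unless NP ⊆ BPP. From $k=4$ on, almost polynomial factors are quasi-NP-hard.

Several questions remain. Theorem 4 excludes constants but does not prove a lower bound of order $\alpha(n)$. Our triangle algorithm samples possible worlds and solves large linear programs, and we have not evaluated it experimentally. The other two tasks proposed in [24], motif clustering and core decomposition, are not treated here.
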